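# Clustered LQR without a Separation Gap: Minimax Rates and the Need for Interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that control copies of the same linear system can pool their data, provided they find one another. The existing guarantee for clustered Linear Quadratic Regulator (LQR) problems applies only when each agent, working alone, can resolve the gap between clusters. We remove the gap altogether. Suppose $N$ agents with $n$ states and $m\le n$ inputs form unknown clusters of size at least $s$, and each observes $T$ scalar rollout costs. Under Gaussian process noise, the minimax sub-optimality of safe learning is, up to logarithms and truncation at a constant,
$$\frac{n}{T}\left(\min\Big\{\frac Ns,\,n\Big\}+\frac{mn^2}{s}\right).$$
The first term is unavoidable even if all models are known, and the second even if all cluster labels are known. Learning both together thus costs nothing further. Our algorithm is model-free, also handles populations with no exact clusters, and uses polylogarithmically many communication rounds. We prove that $\Omega(\log n/\log\log n)$ rounds are necessary to attain this rate.

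## 1. Introduction

Learning a controller from cost evaluations takes many experiments, and a fleet of agents would like to divide that work. Kanakeri et al. (2025) formalized this as the clustered LQR problem: agents in a cluster face the same system, the clusters are unknown, and each agent wants its own optimal policy. Their algorithm, PCPO, attains sub-optimality $\tilde O(1/\sqrt{sT})$ in a cluster of size $s$. It requires the optimal costs of different clusters to differ by some $\Delta>0$, and each agent to solve its own problem to accuracy of order $\Delta$. Yet collaboration is needed most when agents are too short of data to do this. This raises the question: *how much can collaboration achieve when the clusters cannot be identified?*

We keep their feedback model, in which a rollout reveals one noisy number, and assume nothing about how the systems relate to one another.

**Challenges.** Estimating an unseparated mixture from passively collected data is very slow, with an exponent that worsens with the number of components (Heinrich and Kahn, 2018). The agents must therefore choose their experiments jointly. A single agent may have too few rollouts to estimate even one policy gradient. Misclustering is unavoidable, and it must never make an agent run a destabilizing gain. Our **contributions** are as follows.

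- **Algorithm.** We give a safe algorithm under which each agent competes with the best set of collaborators it could have chosen (Theorem 1). It is not told the number, sizes, or radii of the clusters.
- **Minimax Rate.** We prove a matching lower bound for LQR rollouts. It determines the joint dependence on $T,N,s,n,m$ up to logarithms (Theorem 2).
- **Necessity of Interaction.** With any fixed number of communication rounds, every safe algorithm loses a polynomial factor in $n$ in the worst case, even with two clusters and unlimited messages (Theorem 3).

**Related Work.** The closest work is Kanakeri et al. (2025). Other relevant work falls into three groups.

- **Policy Optimization for LQR.** We use the gradient domination of Fazel et al. (2018). Malik et al. (2020) obtain the rate $T^{-1/2}$ from one-point costs and $T^{-1}$ from two-point costs. Moghaddam et al. (2025) obtain $T^{-1}$ using observed states and actions. Federated and multitask methods learn a common policy, at the cost of a heterogeneity bias (Wang et al., 2026; Toso et al., 2026).
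- **Clustered Learning.** Splitting clients recursively by their gradients is due to Sattler et al. (2020); see also Werner et al. (2023). Toso et al. (2023) and Ma et al. (2026) rely on separated clusters. Ghosh et al. (2021) allow inseparable clusters in linear bandits, but cluster on individually learned parameters and obtain sub-optimal rates in that case.
- **Techniques.** Our splitting step adapts the multifilter of Diakonikolas et al. (2018) and the trace potential of Diakonikolas et al. (2022). Those algorithms see the vectors being clustered. Here the vectors are hidden, and we combine the potential with a noisy power method (Hardt and Price, 2014; Huang et al., 2021). We also borrow randomly shifted grids (Datar et al., 2004), high-order derivative estimates (Polyak and Tsybakov, 1990), and median selection (Hsu and Sabato, 2016). The hypercube lower bound follows the approach of Shamir (2013). The round lower bound is in the spirit of Simchowitz et al. (2018) and Tao et al. (2019).

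## 2. Problem Formulation

Agent $i\in[N]$ has an unknown tuple $\mathcal S_i=(A_i,B_i,Q_i,R_i)$ with $n$ states, $m\le n$ inputs, and $Q_i,R_i\succ0$. Fix $\gamma\in(0,1)$. A *rollout* of a gain $K$ reveals only the number
$$Y=\sum_{t\ge0}\gamma^t\big(x_t^\top Q_ix_t+u_t^\top R_iu_t\big),\qquad x_{t+1}=A_ix_t+B_iu_t+z_t,\quad u_t=-Kx_t,\quad x_0=0 .$$

**Assumption 1.** The vectors $z_t$ are i.i.d. across time, rollouts, and agents, with mean zero and covariance $I$. Either they are Gaussian, and we set $\sigma=\sqrt n$, or $\|z_t\|^2\le B_z$ as in Kanakeri et al. (2025), and we set $\sigma=B_z$.

The expected cost is $C_i(K)=\frac{\gamma}{1-\gamma}\operatorname{tr}P_{i,K}$, where
$$P_{i,K}=\sum_{t\ge0}(F^\top)^t(Q_i+K^\top R_iK)F^t,\qquad F=\sqrt\gamma\,(A_i-B_iK).$$
Let $K_i^*$ be the optimal gain, and put $\mathcal E_i(K)=C_i(K)-C_i(K_i^*)$. We write $\|\cdot\|$, $\|\cdot\|_{\rm op}$, and $\|\cdot\|_*$ for the Frobenius, operator, and nuclear norms. We identify gains with vectors in $\mathbb R^D$, where $D=mn$.

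**Assumption 2.** For a known $\kappa\ge2$, the matrices $A_i,B_i,Q_i^{\pm1},R_i^{\pm1},P_{i,K_i^*}$ have operator norm at most $\kappa$. Each agent has an initial gain with $\mathcal E_i(K_i^{(0)})\le\kappa$.

A gain is *$L$-safe* for agent $i$ if $\|P_{i,K}\|_{\rm op}\le L$. The discounted closed loop $F$ then has spectral radius at most $\sqrt{1-1/(\kappa L)}$. Requiring safety also excludes an artifact of the model: whether an infinite rollout is finite is a noiseless test of stability.

The *cluster* $\mathcal M_i$ consists of the agents whose tuple equals $\mathcal S_i$. For any set $\mathcal M$ of agents, let $r_{\mathcal M}=\max_{j,j'\in\mathcal M}\|\mathcal S_j-\mathcal S_{j'}\|$. In one *round*, all agents send messages to a server and receive replies. Between rounds they may experiment adaptively on their own.

> **Problem 1 (Gap-Free Clustered LQR).** Consider all populations satisfying Assumptions 1 and 2, with Gaussian noise, a common initial gain, and $|\mathcal M_i|\ge s$ for every $i$. An algorithm with $T$ rollouts per agent *achieves* $\varepsilon$ if, on each such population, with probability at least $0.9$, all rollouts are $L$-safe and all outputs satisfy $\mathcal E_i(\hat K_i)\le\varepsilon$. Find the infimum $\varepsilon^*$ of the achievable values.

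Constants, including $c>0$ and those hidden in $\lesssim$ and $O(\cdot)$, depend only on $\kappa$ and $\gamma$, and also on $L$ in the lower bounds. In particular, they do not depend on dimension. The notation $\tilde O$ also hides fixed powers of $\log(2nNT/\delta)$, where $\delta$ is the failure probability.

## 3. Description of the Algorithm

Our algorithm, Spectral Splitting Policy Optimization (SSPO), partitions the agents into groups. All members of a group hold the same gain. For a large constant $c_0$, set
$$\ell=\lceil c_0\log(2nNT/\delta)\rceil,\qquad b=\lfloor T/\ell^8\rfloor,\qquad \nu=\sigma\ell^4/\sqrt b .$$
If $b=0$ or $\nu>\ell^{-6}$, the agents return their initial gains. The constants $\eta,q\in(0,1)$ are fixed in Appendix A, and $J=O(\ell)$ is the least even integer with $q^{J/2-1}\le e^{-\ell}$.

**Building intuition.** Write $g_i=\nabla C_i(K)$ at the current gain. Appendix A constructs two measurements, each using $2\ell b$ rollouts:

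- $\mathrm{Dir}_i(U)$ estimates $\langle g_i,U\rangle$ with error about $\nu$, for any $\|U\|_{\rm op}\le1$.
- $\mathrm{Grad}_i$ estimates $g_i$ with error about $\nu\sqrt{nD}$.

The first is much more precise, but needs a useful direction. The server finds such directions by pooling imprecise gradients from many agents.

**Splitting.** To split a group by reported values $y_j$ at width $w$, draw $\omega$ uniformly from $[0,w)$ and partition by $\lfloor(y_j+\omega)/w\rfloor$. Values in one part differ by at most $w$. A set whose values have range $a$ is cut with probability at most $a/w$.

**Spectral directions.** For a group $G$, draw $x_0\sim\mathcal N(0,I_D)$. For $k=0,\dots,\ell-1$, collect fresh measurements $y_j=\mathrm{Dir}_j(x_k/\|x_k\|)$ and $\hat g_j=\mathrm{Grad}_j$, and set
$$x_{k+1}=\|x_k\|\sum_{j\in G}(y_j-\bar y)\,\hat g_j. \tag{1}$$
Here $\bar y$ is the group average and $0/0=0$. The resulting *spectral direction* is $x_\ell/\|x_\ell\|$.

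> **Algorithm 1: One run of SSPO**
>
> **Initialization.** If $nD\nu^2\le\ell^{-7}$, use the warm start below. Otherwise, group the agents by their initial gains.
>
> **For** epochs $t=1,\dots,J$, with splitting width $w_t=\max\{q^{t-1}/\ell,\ \ell^5\nu\}$:
>
> 1. *Random splitting.* Draw $\ell$ matrices $U$ from the distribution $\mathcal U$ of Appendix A. For each, split all groups by $\mathrm{Dir}_j(U)$. If $t>J/2$, also split by the average of $b$ rollouts at the current gain.
> 2. *Spectral splitting.* Make $3\ell^2$ passes. In a pass, each current group computes $\ell$ independent spectral directions $u$, and is then split by $\mathrm{Dir}_j(u)$ for each of them.
> 3. *Checked step.* Each group averages its members' $\mathrm{Grad}_j$ to obtain $\hat g$, sets $u=\hat g/\|\hat g\|$, and is split by $y_j=\mathrm{Dir}_j(u)$. Each resulting part updates $K\leftarrow K-\eta\bar y u$, using its own average $\bar y$.

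**Warm start.** Every agent first performs the $J$ epochs as a singleton group, obtaining $K_j$. All agents are then put in one group. This group is split at width $1/\ell$ by the values $\langle K_j,x\rangle$, for $\ell$ independent $x\sim\mathcal N(0,I_D)$. Each part adopts the gain of one member.

**Output.** We perform $\ell$ independent runs in parallel. Among its $\ell$ final gains, each agent returns the one that is the center of the smallest ball containing more than half of them.

## 4. Main Results

**Theorem 1 (Collaboration without separation).** *Under Assumptions 1 and 2, SSPO uses at most $T$ rollouts per agent and $O(\ell^4)$ rounds. There is a constant $L_0$ such that, with probability at least $1-\delta$, all rollouts are $L_0$-safe and every agent $i$ satisfies $\mathcal E_i(\hat K_i)\le\kappa+1$ and*
$$\mathcal E_i(\hat K_i)\le\tilde O\left(\min_{\mathcal M}\left[\min\Big\{\frac{N}{|\mathcal M|},n\Big\}\Big(\frac{\sigma^2}{T}+r_{\mathcal M}^2\Big)+\frac{\sigma^2mn^2}{|\mathcal M|\,T}\right]\right). \tag{2}$$
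*The minimum is over all sets $\mathcal M\ni i$ whose members share an initial gain. If $T\ge T_{\rm warm}:=2\sigma^2mn^2\ell^{23}$, it is over all sets $\mathcal M\ni i$.*

**Discussion.** The agents outside $\mathcal M$ may be arbitrarily close to it or very different from it. The choice $\mathcal M=\{i\}$ is always allowed, so every agent obtains at least the single-agent rate.

**Theorem 2 (Minimax rate).** *Let $n\ge20$, $N>2s$, and $L\ge L_0$. Then $c\,\varepsilon_0\le\varepsilon^*\le\tilde O(\varepsilon_0)$, where*
$$\varepsilon_0=\min\left\{1,\ \frac{n\min\{N/s,n\}}{T}+\frac{mn^3}{sT}\right\}.$$
*The first summand is necessary even if all cluster models and all but one of the labels are known. The second is necessary even if all labels are known.*

**Discussion.** With $H$ equal clusters, the speedup is linear in $s$ until $s\approx mn^2/\min\{H,n\}$, and then it stops. For a few large clusters, the budget per agent falls from $mn^3/\varepsilon$ to $n/\varepsilon$. The theorem also shows when the target $\tilde O(1/\sqrt{sT})$ of Kanakeri et al. can be met uniformly over all gaps. For fixed dimensions and fixed $H\ge3$, this is possible exactly when $s\lesssim T$, up to logarithms.

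**Theorem 3 (Interaction is necessary).** *Let $m=1$, let $n$ exceed a sufficiently large constant, and let $n\le N\le n^3$, $s=\lfloor N/3\rfloor$, and $T\ge n^8$. If an algorithm with $\mathcal R\ge1$ rounds achieves $\varepsilon$, even on populations with only two clusters, then*
$$\varepsilon\ \ge\ \frac{c}{\log^5n}\cdot\frac{n^{2+1/(2\mathcal R)}}{T\sqrt N}.$$

**Discussion.** Take $N=n^2$ and $T=n^8$. Then $\varepsilon^*=\tilde\Theta(n/T)$, and $\mathcal R$ rounds lose a factor $n^{1/(2\mathcal R)}$ up to logarithms. Coming within polylogarithmic factors of $\varepsilon^*$ therefore takes $\Omega(\log n/\log\log n)$ rounds.

When a gap is present, the same algorithm benefits from it without knowing it.

**Corollary 4 (Separated clusters).** *Let*
$$\Delta_i=\min\Big\{1,\ \min_{j\notin\mathcal M_i}\big(|C_i(K_i^*)-C_j(K_j^*)|+\|K_i^*-K_j^*\|\big)\Big\}.$$
*Suppose that $\mathcal M_i$ shares an initial gain or that $T\ge T_{\rm warm}$. If $T$ exceeds a threshold of order $\tilde O\big(\sigma^2(n+mn^2/|\mathcal M_i|)/\Delta_i^2\big)$, then $\mathcal E_i(\hat K_i)\le\tilde O\big(\sigma^2mn^2/(|\mathcal M_i|T)\big)$. This holds for all such $i$ with probability at least $1-\delta$.*

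**Proof sketch for Theorem 1.** Recursion (1) is a noisy power iteration on the scatter matrix of a group's gradients. While that matrix is large, each pass halves the trace of a high power of it. Once it is small, every large subset of the group has a mean gradient close to the group mean, so the group need not be a true cluster. The checked step makes each agent's step length agree with its own directional derivative, which gives safety.

**Proof sketch for Theorems 2 and 3.** To leading order, a safe rollout is informative only through its mean, which is observed in noise of variance about $n$. This yields Theorem 2. For Theorem 3, we use two clusters with opposite parameters. An agent's data then help the others only if its queries are already aligned with the unknown parameter. Consequently, Fisher information grows by only a limited factor in each round.

## 5. Conclusion

We determined the minimax rate of clustered LQR without separation and showed that attaining it requires interaction. The lower bounds concern Gaussian noise and safe algorithms. The logarithmic factors are large, and we do not claim that the coefficient of $r_{\mathcal M}^2$ in (2) is optimal. It remains open whether agents with different initial gains can attain the same rate when $T<T_{\rm warm}$.

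## Appendix A. Properties of the LQR problem

We need the usual regularity properties, with constants independent of dimension. Let $\mathcal G_i=\{K:\mathcal E_i(K)\le\kappa+1\}$.

**Lemma 5 (Regularity).** *There are constants $\rho,\mu\in(0,1]$ and $\phi,L_0\ge1$ such that the following hold for every $K\in\mathcal G_i$.*

*(a) If $\|K'-K\|_{\rm op}\le\rho$, then $K'$ is $L_0$-safe, its centered rollout has sub-exponential norm $O(\sigma)$, and*
$$C_i(K')\le C_i(K)+\langle\nabla C_i(K),K'-K\rangle+\tfrac\phi2\|K'-K\|^2.$$

*(b) We have $\mathcal E_i(K)\asymp\|K-K_i^*\|^2$, $\ \mu\mathcal E_i(K)\le\|\nabla C_i(K)\|^2\lesssim\mathcal E_i(K)$, and $\|\nabla C_i(K)\|\le\phi$.*

*(c) If $\|U\|_{\rm op}\le1$, then $t\mapsto C_i(K+\rho tU)$ extends holomorphically to $|t|\le4$, where it is $O(n)$.*

*(d) If $\|\mathcal S_i-\mathcal S_j\|\le r\le\rho$, then $\|\nabla C_i(K)-\nabla C_j(K)\|+\|K_i^*-K_j^*\|\lesssim r$.*

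*Proof.* Drop the index $i$ from matrices. The matrix $P_K-P_{K^*}$ is positive semidefinite with trace $O(1)$. Hence $\|P_K\|_{\rm op}\le p$ for a constant $p$, and $\|K\|_{\rm op}^2\le\kappa p$. Also,
$$P_K\succeq I/\kappa,\qquad F^\top P_KF\preceq\big(1-1/(\kappa p)\big)P_K.$$
So $F$ is a strict contraction in a norm uniformly equivalent to the Euclidean norm. For a small constant $\rho$, this survives complex perturbations of $A,B,Q,R,K$ of operator norm at most $5\rho$. Throughout that neighborhood, $\|F^t\|_{\rm op}\lesssim(1-c)^t$.

It follows that $P_K$ and $\Sigma_K=\frac\gamma{1-\gamma}\sum_tF^t(F^\top)^t$ are holomorphic there, with bounded operator norms. This proves (c) and safety. Next, differentiate
$$\nabla C_i(K)=2\big((R+\gamma B^\top P_KB)K-\gamma B^\top P_KA\big)\Sigma_K$$
term by term in any of the five matrices. Each term contains the perturbation once, and the products of the operator norms of the other factors are summable. Thus the gradient is $O(1)$-Lipschitz in all five matrices in Frobenius norm. This proves the inequality in (a) and the first half of (d).

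For every gain of finite cost, the cost-difference identity and the gradient domination inequality of Fazel et al. (2018), applied to $(\sqrt\gamma A,\sqrt\gamma B)$, read
$$\mathcal E_i(K)=\operatorname{tr}\big(\Sigma_K(K-K^*)^\top(R+\gamma B^\top P_{K^*}B)(K-K^*)\big)\le\frac{\|\Sigma_{K^*}\|_{\rm op}\|\nabla C_i(K)\|^2}{\lambda_{\min}(\Sigma_K)^2\lambda_{\min}(R)}.$$
These give the first claim of (b) and the lower bound on the gradient. Applied to agent $j$ at $K_i^*$, they give the second half of (d). A step of length $\rho$ along $-\nabla C_i(K)$ in (a) shows that the gradient is $O(1)$, and we enlarge $\phi$ to bound it. The step $-(\rho/\phi)\nabla C_i(K)$ then gives $\|\nabla C_i(K)\|^2\lesssim\mathcal E_i(K)$.

Finally, a rollout equals $\|\mathcal TZ\|^2$, where $Z=(z_0,z_1,\dots)$ and $\mathcal T$ has blocks
$$\mathcal T_{t,t'}=\gamma^{(t'+1)/2}(Q+K^\top RK)^{1/2}F^{t-1-t'},\qquad t>t'. \tag{3}$$
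The operator norms of these blocks have sum $O(1)$. For bounded noise, the rollout is therefore $O(B_z)$. For Gaussian noise, it is a weighted sum of $\chi_1^2$ variables, and its centered sub-exponential norm is $O(\|\mathcal T^\top\mathcal T\|)=O(\sqrt n)$. ∎

We set $\eta=\rho/(\phi+2)$ and $q=1-\eta\mu/8$. No implied constant below depends on $c_0$, so we may assume that $\ell$ exceeds any given constant.

**Lemma 6 (Probes).** *Let $K\in\mathcal G_i$ and $\|U\|_{\rm op}\le1$. From $2\ell$ rollouts within operator distance $\rho$ of $K$, agent $i$ can generate a probe $y\in\{\pm\sigma\ell^4\}$. Its law is within total variation distance $e^{-\ell}$ of the law on these two points with mean $\langle\nabla C_i(K),U\rangle$.*

*Proof.* The central difference weights
$$a_{\pm j}=\pm\frac{(-1)^{j+1}\,\ell\,(\ell!)^2}{j\,(\ell-j)!\,(\ell+j)!},\qquad 1\le j\le\ell,$$
satisfy $\sum_ja_jf(j/\ell)=f'(0)$ for polynomials of degree at most $2\ell$. Also $|a_j|\le\ell/|j|$, so $\sum_j|a_j|\le\ell^2$.

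Let $Y_j$ be a rollout at $K+\rho(j/\ell)U$, and put $\tilde y=\rho^{-1}\sum_ja_jY_j$. By Lemma 5(c) and Cauchy's estimates, its bias is $O(n\ell^216^{-\ell})$. Its centered sub-exponential norm is $O(\sigma\ell^2)$. The target has magnitude at most $\phi\sqrt m\le\phi\sigma$. Hence clipping $\tilde y$ to $[-\sigma\ell^4,\sigma\ell^4]$ changes its mean by $O(\sigma\ell^2e^{-c\ell^2})$. Round the clipped value to a random endpoint, preserving its mean. ∎

There are at most $NT$ probes. By coupling, we treat them as exactly unbiased, at a cost of $NTe^{-\ell}$ in probability.

**The two measurements.** Choose an absolute constant $c_1$ such that at least half of all $m\times n$ sign matrices have operator norm at most $c_1\sqrt n$. Let $W$ be uniform among these, and let $\mathcal U$ be the law of $W/(c_1\sqrt n)$. Invariance under row and column sign changes gives $\mathbb E\langle v,W\rangle^2=\|v\|^2$. Conditioning on an event of probability at least $1/2$ preserves sub-Gaussian tails. The Paley–Zygmund inequality then gives
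$$\mathbb P_{U\sim\mathcal U}\big(|\langle v,U\rangle|\ge\|v\|/(2c_1\sqrt n)\big)\ge c. \tag{4}$$

Define $\mathrm{Dir}_i(U)$ as the average of $b$ probes along $U$. Define $\mathrm{Grad}_i$ as the average of $b$ independent copies of $c_1^2n\,yU$, where $U\sim\mathcal U$ is drawn privately and $y$ is a probe along $U$.

Call $\zeta$ *$a$-sub-Gaussian* if $\mathbb Ee^{\langle x,\zeta\rangle}\le e^{a^2\|x\|^2/2}$ for all $x$. The error of $\mathrm{Dir}$ is $\nu$-sub-Gaussian, and that of $\mathrm{Grad}$ is $O(\sqrt n\,\nu)$-sub-Gaussian. For an $a$-sub-Gaussian $\zeta$ and a fixed matrix $\Gamma$, the inequality of Hsu et al. (2012) gives
$$\mathbb P\big(\|\Gamma\zeta\|^2>5\ell a^2\|\Gamma\|^2\big)\le e^{-\ell}. \tag{5}$$

## Appendix B. Proof of Theorem 1

If the algorithm returns the initial gains, then $\sigma^2/T\ge\ell^{-O(1)}$ and (2) is trivial. Assume otherwise, so that $\ell^5\nu\le w_t\le1/\ell$ and $1/T\le\nu^2\le2\sigma^2\ell^{16}/T$.

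Call an event *negligible* if its conditional probability given the past is $O(e^{-c\ell})$. We discard a number of such events that is polynomial in $N,T,\ell$, including the failure event of every use of (5). For large $c_0$, their total probability is at most $\delta/100$. Until Step 6 we consider a single run.

**Step 1: Safety.** By (5), all $\mathrm{Dir}$ errors are at most $\sqrt{5\ell}\,\nu\le w_t$. In a checked step, let $a_j=\langle g_j,u\rangle$. Every agent has $|\bar y-a_j|\le2w_t$, so the step has length at most $\eta(\phi+2)=\rho$. Since $\eta\phi\le1$, Lemma 5(a) shows that the new gain $K^+$ satisfies
$$\mathcal E_j(K^+)\le\mathcal E_j(K)-\tfrac\eta2a_j^2+\tfrac\eta2(\bar y-a_j)^2\le\mathcal E_j(K)+2\eta w_t^2. \tag{6}$$
The total increase is at most $2\eta J/\ell^2\le1$. By induction, all iterates remain in $\mathcal G_j$ and all rollouts are $L_0$-safe.

The distance from $g_j$ to the span of $u$ is at most $\|g_j-\hat g\|$. Hence $a_j^2\ge\|g_j\|^2-\|g_j-\hat g\|^2$. As $1-\eta\mu/2\le q^4$, we obtain
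$$\mathcal E_j(K^+)\le q^4\mathcal E_j(K)+\|g_j-\hat g\|^2+(\bar y-a_j)^2. \tag{7}$$

**Step 2: Gradients within a group are similar.** Two agents that stay together in a split along $U$ satisfy $|\langle g_j-g_{j'},U\rangle|\le3w_t$. By (4), outside a negligible event, agents sharing a group after random splitting satisfy
$$\|g_j-g_{j'}\|\lesssim\sqrt n\,w_t. \tag{8}$$
For a set $G$, let $\bar g_G$ be its mean gradient and define the scatter matrix
$$S_G=\sum_{j\in G}(g_j-\bar g_G)(g_j-\bar g_G)^\top.$$
The next lemma is proved in Appendix B.1.

**Lemma 7 (Spectral splitting).** *Outside negligible events, every group at the end of spectral splitting in epoch $t$ satisfies $\|S_G\|_{\rm op}\le\ell^8(Nw_t^2+nD\nu^2)$.*

**Step 3: The collaborators stay together.** Fix $i$ and a set $\mathcal M\ni i$ that starts in one group. Put $r=r_{\mathcal M}$ and $\bar w=\ell^5\max\{r,\nu\}$. If $r>\ell^{-6}$, the bound for $\mathcal M$ follows from Step 1. Otherwise, let $t^*$ be the last $t\le J/2$ with $w_t\ge\bar w$. Since $w_{J/2}=\ell^5\nu$ and $w_{t+1}\ge qw_t$, we have $w_{t^*}\le\bar w/q$.

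While $\mathcal M$ lies in one group, its gradients differ by $O(r)$, by Lemma 5(d). Its reported values in a split thus have range $O(\sqrt\ell\,(r+\nu))$. For unit directions this follows from Cauchy–Schwarz, and for $U\sim\mathcal U$ from (5). There are $O(\ell^4)$ splits. So the probability that $\mathcal M$ is cut by the end of epoch $t^*$ is $O(\ell^{-1/2})$. Assume that it is not cut.

**Step 4: Convergence.** Let $t\le t^*$, and let $G\supseteq\mathcal M$ be the group entering the checked step. For a unit vector $v$, Jensen's inequality gives
$$|\mathcal M|\,\langle v,\bar g_{\mathcal M}-\bar g_G\rangle^2\le\sum_{j\in\mathcal M}\langle v,g_j-\bar g_G\rangle^2\le\|S_G\|_{\rm op}.$$
Together with (8), this yields
$$\|g_i-\bar g_G\|^2\lesssim\min\big\{nw_t^2,\ r^2+\|S_G\|_{\rm op}/|\mathcal M|\big\}.$$
By (5), $\|\hat g-\bar g_G\|^2\lesssim\ell nD\nu^2/|\mathcal M|$. Put $H_{\mathcal M}=\min\{N/|\mathcal M|,n\}$. Lemma 7 and (7) give
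$$\mathcal E_i(K^+)\le q^4\mathcal E_i(K)+O(\ell^8)\big(H_{\mathcal M}w_t^2+nD\nu^2/|\mathcal M|\big).$$
Unroll this through epoch $t^*$, using $w_t\le q^{t-t^*}w_{t^*}$ and $q^{4t^*}\le\ell^2w_{t^*}^2$. By (6), later epochs add at most $2\eta Jw_{t^*}^2$. Every iterate after epoch $t^*$ therefore satisfies
$$\mathcal E_i(K)\lesssim\ell^8\big(H_{\mathcal M}\bar w^2+nD\nu^2/|\mathcal M|\big). \tag{9}$$

**Step 5: Warm start.** The condition $T\ge T_{\rm warm}$ implies $nD\nu^2\le\ell^{-7}$, so the warm start is used. For a singleton group, the last two terms of (7) are $O(\ell nD\nu^2)$. Whenever the warm start is used, it thus produces $\|K_j-K_j^*\|\lesssim\ell^{-3}$.

A standard Gaussian has magnitude at least $1/2$ with probability greater than $1/2$. So, outside a negligible event, gains in the same part differ by at most $2/\ell$. By Lemma 5(a) at $K_j^*$, each adopted gain has sub-optimality $O(\ell^{-2})\le\kappa$.

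If $r\le\ell^{-6}$, the gains of $\mathcal M$ have diameter $O(\ell^{-3})$, by Lemma 5(d). Their projections have range $O(\ell^{-5/2})$. The $\ell$ splits of width $1/\ell$ therefore cut $\mathcal M$ with probability $O(\ell^{-1/2})$. Steps 1–4 now apply regardless of the initial gains.

**Step 6: Combining runs.** For each $i$, fix a set minimizing (2). Each run satisfies (9) for that set with probability at least $3/4$. By Hoeffding's inequality, more than half of the runs do so, except with probability $e^{-\ell/8}$.

Suppose these gains lie within distance $a$ of $K_i^*$. The selected ball has radius at most $2a$ and contains one of them, so $\|\hat K_i-K_i^*\|\le3a$. Lemma 5(b) and a union bound over $i$ prove (2).

Each agent makes $O(\ell^6)$ measurements, using $O(\ell^7b)\le T$ rollouts. Spectral directions and runs are computed in parallel, so there are $O(J\ell^3)=O(\ell^4)$ rounds. ∎

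### B.1. Proof of Lemma 7

Write $w=w_t$. Consider a group with
$$\lambda=\|S_G\|_{\rm op}>\ell^8(Nw^2+nD\nu^2).$$
We show that every part $G'$ produced by one pass satisfies
$$\operatorname{tr}S_{G'}^{2\ell+1}\le\tfrac12\operatorname{tr}S_G^{2\ell+1}. \tag{10}$$
This suffices. Since $S_{G'}\preceq S_G$, a group below the threshold stays below it. The trace starts at no more than $D(N\phi^2)^{2\ell+1}$, and it exceeds $(N\nu^2)^{2\ell+1}$ for a group above the threshold. Both $D$ and $\phi^2/\nu^2$ are at most $2^\ell$, so $3\ell^2$ passes are enough.

*The noise.* Put $S=S_G/\lambda$ and rescale $x_k$ by $\lambda^{-k}$. Let $\xi_j$ and $\zeta_j$ be the errors of $\mathrm{Dir}_j$ and $\mathrm{Grad}_j$ at step $k$. Then (1) becomes
$$x_{k+1}=Sx_k+\|x_k\|e_k,\qquad \lambda e_k=\sum_j\xi_j(g_j-\bar g_G)+\sum_j(y_j-\bar y)\zeta_j.$$
Given the past, the first sum is $\nu\sqrt\lambda$-sub-Gaussian. We have $\sum_j(y_j-\bar y)^2\le2\lambda+2Nw^2\le4\lambda$. So, given also the $y_j$, the second sum is $O(\nu\sqrt{n\lambda})$-sub-Gaussian. Applying (5) to each sum gives
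$$\|\Gamma e_k\|\le\ell^{-3}\|\Gamma\|/\sqrt D \tag{11}$$
for all $\Gamma=S^a$ and $\Gamma=(g_j-g_{j'})^\top S^a$ with $0\le a\le\ell$. These matrices are fixed before the pass begins.

*The iterates.* Define $\varphi_k=\operatorname{tr}(S+I/\ell)^{2k}$. Then
$$\|S^k\|^2\le\varphi_k,\qquad\varphi_a\varphi_k\le D\varphi_{a+k},\qquad\varphi_{k-1}\le\ell^2\varphi_k,\qquad\varphi_\ell\lesssim\operatorname{tr}S^{2\ell+1}. \tag{12}$$
The second inequality is Chebyshev's sum inequality. For the last, an eigenvalue $x\ge1/2$ contributes at most $2e^4x^{2\ell+1}$. The remaining eigenvalues contribute at most $D(1/2+1/\ell)^{2\ell}\le1\le\operatorname{tr}S^{2\ell+1}$.

We claim that $\|x_k\|\le2\sqrt{5\ell\varphi_k}$ for $k\le\ell$. Write
$$x_k=S^kx_0+\sum_{a<k}\|x_a\|S^{k-1-a}e_a. \tag{13}$$
The first term has norm at most $\sqrt{5\ell\varphi_k}$, by (5). By induction, (11), and (12), the sum has norm at most $2\ell^{-2}\sqrt{5\ell\varphi_{k-1}}\le\sqrt{5\ell\varphi_k}$. This proves the claim.

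*The potential.* Fix a pair and put $v=g_j-g_{j'}$. Except with probability $2^{-\ell}$, one of the $\ell$ starting vectors satisfies $|\langle S^\ell v,x_0\rangle|\ge\|S^\ell v\|/2$. If the pair stays together, the corresponding iterate satisfies $|\langle v,x_\ell\rangle|\le3w\|x_\ell\|$. Equations (11) and (13), the claim, and Cauchy–Schwarz give
$$\|S^\ell v\|^2\lesssim\ell w^2\varphi_\ell+\frac{\ell^{-4}}D\sum_{k<\ell}\varphi_k\|S^{\ell-1-k}v\|^2. \tag{14}$$
This holds simultaneously for all pairs that stay together. Now set
$$S'=\frac{S_{G'}}\lambda=\frac1{2\lambda|G'|}\sum_{j,j'\in G'}(g_j-g_{j'})(g_j-g_{j'})^\top\preceq S\preceq I.$$
Summing (14) over the pairs in $G'$ and using (12), we get
$$\operatorname{tr}(S^{2\ell}S')\lesssim\frac{\ell Nw^2}\lambda\varphi_\ell+\frac{\ell^{-4}}D\sum_{k<\ell}\varphi_k\varphi_{\ell-1-k}\lesssim\frac1\ell\operatorname{tr}S^{2\ell+1}.$$
If $u$ is a unit eigenvector of $S'$ with eigenvalue $x$, Jensen's inequality gives $u^\top S^{2\ell}u\ge(u^\top Su)^{2\ell}\ge x^{2\ell}$. Hence $\operatorname{tr}(S')^{2\ell+1}\le\operatorname{tr}(S^{2\ell}S')$. For large $\ell$, this proves (10). ∎

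## Appendix C. Proof of Theorem 2

The upper bound is Theorem 1 with $\mathcal M=\mathcal M_i$. We prove the lower bound.

**The hard systems.** Let $k=\min\{m,\lfloor n/2\rfloor\}$ and $d=n-k$. For $\Theta\in\mathbb R^{k\times d}$ with $\|\Theta\|^2\le1-\gamma$, take
$$A=\begin{pmatrix}0&\Theta\\0&0\end{pmatrix},\qquad B=\begin{pmatrix}I_k&0\\0&0\end{pmatrix},\qquad Q=I,\quad R=I,\quad K^{(0)}=0.$$
Write the first $k$ rows of $K$ as $(K_{11},K_{12})$. The upper left block of $P_K$ solves $P_{11}=(I+K^\top K)_{11}+\gamma K_{11}^\top P_{11}K_{11}$, so it does not depend on $\Theta$. Taking traces in the Lyapunov equation gives
$$\tfrac{1-\gamma}\gamma C_\Theta(K)=n+\|K\|^2+\gamma\langle K_{11},P_{11}K_{11}\rangle+\gamma\langle\Theta-K_{12},P_{11}(\Theta-K_{12})\rangle. \tag{15}$$
Since $P_{11}\succeq I$, the optimal gain has $K_{12}=\gamma\Theta/(1+\gamma)$ and is zero elsewhere. Assumption 2 holds with $\kappa=2$. An output $\hat K$ defines the estimator $\hat\Theta=(1+\gamma)\hat K_{12}/\gamma$, and (15) gives
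$$\mathcal E(\hat K)\gtrsim\|\hat\Theta-\Theta\|^2. \tag{16}$$

Every $L$-safe gain lies in $\mathcal K=\{K:\|K\|_{\rm op}^2\le L,\ \|P_{11}\|_{\rm op}\le L\}$, a set independent of $\Theta$. Replace any query outside $\mathcal K$ by $0$. This does not change the algorithm on the event that it is safe.

On $\mathcal K$, the powers of $\sqrt\gamma K_{11}$ decay geometrically, uniformly in $K$. The matrix $\Theta$ enters $F^t$ only through the block $\gamma^{t/2}(-K_{11})^{t-1}(\Theta-K_{12})$. Hence the operator (3) is affine in $\Theta$, and summing over its blocks gives
$$\|\mathcal T_\Theta\|_{\rm op}\lesssim1,\qquad\|\mathcal T_\Theta-\mathcal T_{\Theta'}\|_*\lesssim\|\Theta-\Theta'\|_*. \tag{17}$$

We use two facts about $X\sim\chi^2_{k'}$, with density $\pi$. For an integer $p\ge2$ with $k'>4p$, and for $k'\ge17$, respectively,
$$\Big\|\frac{\pi'}\pi(X)\Big\|_{L^p}\lesssim\frac{p\sqrt{k'}}{k'-4p},\qquad\Big\|\frac{\pi''}\pi(X)\Big\|_{L^2}\lesssim\frac1{k'}. \tag{18}$$
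Indeed, $\pi'/\pi=(k'-2-X)/(2X)$ and $\pi''/\pi=(\pi'/\pi)^2-(k'-2)/(2X^2)$. Apply Hölder's inequality with $\|X-k'\|_{L^{2p}}\lesssim p\sqrt{k'}$ and $\|1/X\|_{L^{2p}}\le1/(k'-4p)$.

Write $\mathsf h^2=1-\int\sqrt{f_0f_1}$ for the squared Hellinger distance between densities $f_0$ and $f_1$.

**Lemma 8 (Information in one rollout).** *For $K\in\mathcal K$, the rollout laws under $\Theta$ and $\Theta'$ satisfy*
$$\mathsf h^2\lesssim\frac{(C_\Theta(K)-C_{\Theta'}(K))^2}n+\frac{\|\Theta-\Theta'\|_*^2}{n^2}.$$

*Proof.* Let $\lambda_a(t)$, $t\in[0,1]$, interpolate linearly between the ordered eigenvalues of the two operators $\mathcal T^\top\mathcal T$. Put $Y_t=\sum_a\lambda_a(t)Z_a^2$ with independent standard Gaussians $Z_a$. Then $Y_0$ and $Y_1$ have the two rollout laws.

The sum $\sum_a\dot\lambda_a$ is the cost difference. The $\ell_1$ distance between the ordered spectra of positive trace-class operators is at most the nuclear norm of their difference (Markus, 1964). So $\sum_a|\dot\lambda_a|\lesssim\|\Theta-\Theta'\|_*$, by (17). All $\lambda_a(t)$ are $O(1)$. The first $n$ are at least $\gamma$, because a rollout is at least $\gamma\|z_0\|^2$.

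For a smooth compactly supported $\varphi$, Gaussian integration by parts gives
$$\frac d{dt}\mathbb E\varphi(Y_t)=\Big(\sum_a\dot\lambda_a\Big)\mathbb E\varphi'(Y_t)+2\sum_a\dot\lambda_a\lambda_a(t)\,\mathbb E[Z_a^2\varphi''(Y_t)].$$
For each term, choose $n-1$ of the first $n$ coordinates, avoiding $a$ in the terms of the last sum. Let $X$ be their squared length. Conditional on their direction and on all other coordinates, $Y_t$ is affine in $X\sim\chi^2_{n-1}$, with slope at least $\gamma$.

Integrate by parts in $X$, once in the first term and twice in the others. By (18), the derivative equals $\mathbb E[\varphi(Y_t)W_t]$ for a variable $W_t$ that does not depend on $\varphi$, with
$$\|W_t\|_{L^2}\lesssim n^{-1/2}\Big|\sum_a\dot\lambda_a\Big|+n^{-1}\sum_a|\dot\lambda_a|.$$
The densities $f_t$ of $Y_t$ thus have a version that is absolutely continuous in $t$, with $\dot f_t(y)=f_t(y)\,\mathbb E[W_t\mid Y_t=y]$. Cauchy–Schwarz gives $\int(\sqrt{f_1}-\sqrt{f_0})^2\le\frac14\sup_t\mathbb EW_t^2$. ∎

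**Lemma 9 (Adaptive experiments).** *Run an algorithm with a bounded number of queries against two oracles, giving transcript laws $\mathbb P$ and $\mathbb Q$. Let $\Lambda$ be the sum, over its queries, of $\mathsf h^2$ between the two answer laws. Then $\mathrm{TV}(\mathbb P,\mathbb Q)\le1/20+800\,\mathbb E_{\mathbb P}\Lambda$.*

*Proof.* Stop just before the first query that would raise the sum above $1/800$. By backward induction on the queries, the stopped laws have Hellinger affinity at least $1-1/800$. Their total variation distance is thus at most $1/20$. Hence $\mathbb P(E)\le\mathbb Q(E)+1/20+\mathbb P(\Lambda>1/800)$ for every event $E$. Apply Markov's inequality. ∎

**Known labels.** Let $\epsilon=c\min\{1,mn^3/(sT)\}$ and $a^2=\epsilon/(kd)$. Give $s$ agents a common $\Theta$, uniform on $\{\pm a\}^{k\times d}$. Give all other agents $\Theta=0$.

By (15), flipping entry $e$ changes the cost by $O\big(a|(P_{11}(\Theta-K_{12}))_e|+a^2\big)$. We have $\|P_{11}(\Theta-K_{12})\|^2\lesssim k$ and $a^2d\le1$. For every $K\in\mathcal K$, Lemma 8 therefore gives
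$$\sum_e\mathsf h_e^2\lesssim a^2k/n+a^2kd/n^2\lesssim a^2k/n.$$
Only $sT$ rollouts depend on $\Theta$. Averaged over $e$, the expectation in Lemma 9 is $O(sT\epsilon/(nkd^2))=O(c)$. For small $c$, neighboring hypotheses have average total variation distance at most $1/10$.

Any estimator thus gets an expected fraction of at least $0.45$ of the signs wrong. If $\|\hat\Theta-\Theta\|^2\le\epsilon/10$ held with probability $0.9$, that fraction would be at most $0.2$. By (16), $\varepsilon^*\gtrsim\epsilon$.

**Known models.** Let $H=\min\{\lfloor(N-1)/s\rfloor,d\}$, so that $H\ge2$ and $H\gtrsim\min\{N/s,n\}$. Put $\epsilon=c\min\{1,nH/T\}$ and $\Theta_j=\sqrt\epsilon\,e_1e_j^\top$ for $j\le H$. Assign agents $2,\dots,N$ to these models in a known way, at least $s$ to each. Give agent 1 a uniformly random model.

For a query $K$, let $v$ be the first row of $P_{11}K_{12}$, so that $\|v\|\lesssim1$. Let $j_0(K)$ minimize $|v_j|$ over $j\le H$. Define a reference oracle that answers agent 1's query $K$ using the model $\Theta_{j_0(K)}$. By (15), its mean differs from that under $\Theta_j$ by $O(\sqrt\epsilon\,|v_j|)$. Lemma 8 gives
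$$\sum_{j\le H}\mathsf h_j^2\lesssim\epsilon/n+H\epsilon/n^2\lesssim\epsilon/n.$$
Apply Lemma 9 with $\mathbb P$ the reference law. Averaged over $j$, the total variation distance is at most $1/20+O(T\epsilon/(nH))\le1/10$. So agent 1's label is recovered with probability at most $1/H+1/10\le0.6$.

An error $\|\hat\Theta-\Theta_j\|^2\le\epsilon/10$ would identify the label. Hence $\varepsilon^*\gtrsim\epsilon$, by (16). The two bounds together prove the theorem. ∎

## Appendix D. Proof of Theorem 3

We use the systems of Appendix C with $k=1$, $d=n-1$, and $\Theta=\vartheta^\top$. For $K\in\mathcal K$, let $u=K_{12}^\top/\|K_{12}\|$, with $u=0$ if $K_{12}=0$.

**Lemma 10 (Reduction to Gaussian measurements).** *There is $\tau\asymp\log^2n/\sqrt n$ with the following property. Given $K\in\mathcal K$ and $y\sim\mathcal N(\sqrt{2\pi}\,\tau\langle\vartheta,u\rangle,1)$, one can simulate a rollout, without knowing $\vartheta$, with error*
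$$\mathsf h^2\lesssim\|\vartheta\|^4+\|\vartheta\|^2\tau^2n^{-10}.$$

*Proof.* Project the last $d$ coordinates of $z_0$ onto a $(d-2)$-dimensional subspace orthogonal to $u$ and $\vartheta$. Let $X\sim\chi^2_{d-2}$ be the squared length of the projection. This component affects neither the input nor later states. Under parameter $t\vartheta$, the rollout is therefore
$$Y_t=\gamma X+W_0+tW_1+t^2W_2,$$
with $(W_0,W_1,W_2)$ independent of $X$. By (17), the Gaussian quadratic forms $W_1,W_2$ satisfy $\|W_j\|_{L^p}\lesssim p\|\vartheta\|^j$. Moreover, $W_1$ is linear in $\vartheta$.

The density $f_t$ of $Y_t$ is positive on $(0,\infty)$. Differentiate its convolution formula, and apply conditional Jensen and (18). For $t\in[0,1]$, this gives
$$\|\dot f_t/f_t\|_{L^4(f_t)}\lesssim\|\vartheta\|,\qquad\|\ddot f_t/f_t\|_{L^2(f_t)}\lesssim\|\vartheta\|^2.$$
Hence $\|\partial_t^2\sqrt{f_t}\|_{L^2}\lesssim\|\vartheta\|^2$.

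The score $\dot f_0/f_0$ is linear in $\vartheta$, since $\int\varphi\dot f_0=\mathbb E[\varphi'(Y_0)W_1]$. It vanishes for $\vartheta\perp u$, because reflecting the noise then gives $f_t=f_{-t}$. It thus equals $\langle\vartheta,u\rangle\psi$ for a function $\psi$ depending only on $K$. Taylor's theorem gives
$$\big\|\sqrt{f_1}-\sqrt{f_0}\,\big(1+\tfrac12\langle\vartheta,u\rangle\psi\big)\big\|_{L^2}\lesssim\|\vartheta\|^2. \tag{19}$$

Take $p=\lceil10\log n\rceil$. The convolution formula and (18) also give $\|\psi\|_{L^p(f_0)}\lesssim p^2/\sqrt n$. Choose $\tau$ to be $e$ times this uniform bound, so that $\tau\le1$ for large $n$. Let $\bar\psi$ be $\psi\mathbf 1\{|\psi|\le\tau\}$ minus its $f_0$-mean. Then $|\bar\psi|\le2\tau$ and $\|\psi-\bar\psi\|^2_{L^2(f_0)}\le\tau^2e^{-p}$.

Given $y$, sample from the density $f_0\,\big(1+\operatorname{sign}(y)\bar\psi/(2\tau)\big)$. The output has density $f_0(1+x\bar\psi)$, where $x=\langle\vartheta,u\rangle+O(\|\vartheta\|^3)$. Expanding its square root and comparing with (19) proves the lemma. ∎

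Now draw $\theta\sim\mathcal N(0,I_d)$ and independent uniform signs $\omega_i$. Suppose a query $u$ by agent $i$, with $\|u\|\le1$, returns $y=\alpha\omega_i\langle\theta,u\rangle+\mathcal N(0,1)$. Assume that $\beta:=\alpha^2T\le1$.

**Lemma 11 (Information growth per round).** *For some $g\lesssim N\beta^2\log(e/\beta)$, any $\hat u$ with $\|\hat u\|\le1$ that an agent outputs after $\mathcal R$ rounds satisfies*
$$\mathbb E\langle\hat u,\theta\rangle^2\le3+g+g^2+\dots+g^{\mathcal R}.$$

*Proof.* Condition on the algorithm's internal randomness, and let every round broadcast all data. Between rounds, agents do not see each other's data, so we may list their observations agent by agent in any order. Padding with zero queries fixes the length of the transcript.

*The score.* For a prefix of the transcript, put $v_i=\alpha\sum yu$ and $V_i=\alpha^2\sum uu^\top$, summing over agent $i$'s queries. Then $\operatorname{tr}V_i\le\beta$. Also $v_i=\omega_iV_i\theta+\xi_i$, where $\xi_i$ is a martingale with Gaussian increments and $\mathbb E\|\xi_i\|^2\le\beta$.

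The likelihood of $\theta$ is proportional to $\prod_i\cosh\langle\theta,v_i\rangle\,e^{-\theta^\top V_i\theta/2}$. Its score is $\Psi=\sum_i\Psi_i$, where
$$\Psi_i=\tanh\langle\theta,v_i\rangle\,v_i-V_i\theta=\mathbb E[\omega_i\xi_i\mid\theta,\text{ data}].$$
In particular, $\mathbb E\|\Psi_i\|^2\le\beta$. Given $\theta$, the increments of $\Psi_i$ are conditional scores of single observations. The $\Psi_i$ are thus martingales that never move at the same step, so $\mathbb E\|\Psi\|^2=\sum_i\mathbb E\|\Psi_i\|^2$. Let $I_r$ denote this quantity for the data available at round $r$, with $I_0=0$.

*Alignment.* Let $V\succeq0$ be a function of a prefix, with $\operatorname{tr}V\le1$. Gaussian integration by parts in $\theta$ gives
$$\mathbb E\,\theta^\top V\theta=\mathbb E\operatorname{tr}V+\mathbb E\,\theta^\top V\Psi\le1+\tfrac12\mathbb E\,\theta^\top V\theta+\tfrac12\mathbb E\|\Psi\|^2.$$
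Suppose the prefix consists of the data at round $r$ and one agent's further observations before any later round. Then $\mathbb E\|\Psi\|^2\le I_r+1$, so
$$\mathbb E\,\theta^\top V\theta\le3+I_r. \tag{20}$$

*The recursion.* Consider the data at round $r+1$, and put $\chi_i=\theta^\top V_i\theta$. Applying (20) to $V_i/\beta$ gives $\mathbb E\chi_i\le\beta(3+I_r)$. Since $\|V_i\theta\|^2\le\beta\chi_i$,
$$\|\Psi_i\|^2\le8\beta\chi_i+2\|\xi_i\|^2\tanh^2\langle\theta,v_i\rangle.$$
Also, $\mathbb E\tanh^2\langle\theta,v_i\rangle\le2\mathbb E\min\{1,\chi_i^2\}+2\mathbb E\langle\theta,\xi_i\rangle^2\le4\mathbb E\chi_i$.

We control $\xi_i$ as in Pinelis (1994). The function $f(t)=\cosh(\lambda\|x+tu\|)$ satisfies $f''\le\lambda^2\|u\|^2f$. Hence $\cosh(\lambda\|\xi_i\|)e^{-\lambda^2\operatorname{tr}V_i/2}$ is a supermartingale, and $\mathbb P(\|\xi_i\|\ge x)\le2e^{-x^2/(2\beta)}$. Splitting the expectation at $\|\xi_i\|^2=2\beta\log(e/\beta)$ yields
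$$\mathbb E\|\Psi_i\|^2\lesssim\beta\log(e/\beta)\,(\mathbb E\chi_i+\beta).$$
Summing over $i$ gives $I_{r+1}\le g(1+I_r)$. Finally, apply (20) with $r=\mathcal R$ and $V=\hat u\hat u^\top$. ∎

**Completing the proof.** Choose $\beta=c\,d^{1/(2\mathcal R)}/\sqrt{N\log n}\le1$, with $c$ small enough that $g\le d^{1/\mathcal R}/10$. Lemma 11 then gives
$$\mathbb E\langle\hat u,\theta\rangle^2\le3+d/9. \tag{21}$$
Give agent $i$ the system with $\vartheta=a\omega_i\theta$, where $a^2=\beta/(2\pi\tau^2T)$. Put $\epsilon=a^2d\lesssim n^2/T$. With probability $1-o(1)$ as $n\to\infty$, both clusters have at least $N/3$ members and $d/2\le\|\theta\|^2\le2d$. On that event the population belongs to the class in Problem 1.

Replace each rollout by its simulation from Lemma 10. On the same event, the sum of the squared Hellinger errors is
$$O\big(NT(\epsilon^2+\epsilon\tau^2n^{-10})\big)=O(n^7/T+n^{-6})=o(1).$$
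By Lemma 9, the replacement changes probabilities by at most $1/20+o(1)$.

Suppose the algorithm achieves a sufficiently small constant multiple of $\epsilon$. By (16), in the simulated experiment, the following both hold with probability at least $0.8$:
$$\|\theta\|^2\ge d/2,\qquad\|\hat\Theta^\top-a\omega_1\theta\|^2\le a^2d/10,$$
where $\hat\Theta$ is agent 1's estimate. Its direction $\hat u$ then satisfies $\langle\hat u,\theta\rangle^2\ge0.4d$. Thus $\mathbb E\langle\hat u,\theta\rangle^2\ge0.32d$, which contradicts (21) for large $n$. We conclude that
$$\varepsilon\gtrsim\epsilon=\frac{d\beta}{2\pi\tau^2T}\gtrsim\frac{n^{2+1/(2\mathcal R)}}{T\sqrt N\log^5n}.\qquad∎$$

## Appendix E. Proof of Corollary 4

Take $\mathcal M=\mathcal M_i$ in Appendix B, so that $r=0$ and $t^*=J/2$. By Bernstein's inequality, the cost averages used for splitting have error at most $\nu$ outside negligible events. Steps 3 and 5 therefore show that $\mathcal M$ stays together for all $J$ epochs with probability $1-O(\ell^{-1/2})$.

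Put $\bar\varepsilon=\nu^2(n+nD/|\mathcal M|)$, and consider an epoch $t>J/2$. By (9) and Lemma 5(b), both $\mathcal E_i(K)$ and $\|g_i\|^2$ are $\tilde O(\bar\varepsilon)$. Let $j$ share a group with $i$ after random splitting. By (8) and Lemma 5(b), $\mathcal E_j(K)=\tilde O(\bar\varepsilon)$. The cost split gives $|C_i(K)-C_j(K)|\le3\ell^5\nu$. Hence
$$|C_i(K_i^*)-C_j(K_j^*)|+\|K_i^*-K_j^*\|\le\tilde O\big(\sqrt{\bar\varepsilon}+\bar\varepsilon\big)<\Delta_i,$$
where the last inequality is the hypothesis on $T$. So the group equals $\mathcal M$ throughout the last $J/2$ epochs.

In those epochs, (5) bounds the last two terms of (7) by $O(\ell nD\nu^2/|\mathcal M|)$. Since $q^{2J}\le e^{-\ell}\le\nu^2/N$, the final gain has sub-optimality of the same order. Step 6 of Appendix B completes the proof. ∎
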